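# ON THE MODULUS OF CONTINUITY OF IDEAL CHEMICAL EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## PREFACE

Dantzig, Folkman and Shapiro [1] studied minimum sets as part of a program on chemical equilibrium. Their theorems imply that the equilibrium moves continuously, provided it is unique and the constraints obey a rank condition. They give no rate. This paper finds the sharp rate for the ideal model with any number of phases, including the cases where species vanish and phases appear.

The description of equilibria by mass action laws, and the uniqueness of mole fractions, go back to Shapiro and Shapley [2]. Sensitivity formulas such as those of [3, 4] require regularity of the optimality system. For one phase, continuity results appear in [5, 6], and Straszak and Vishnoi [7] obtain a square-root bound, up to a logarithm, by bounding approximate multipliers. For separable objectives, Lipschitz bounds follow from the proximity arguments of [8, 9]. The free energy considered here is not separable, Lipschitz or strictly convex. The standard estimates from quadratic growth [10, Sec. 4.4] therefore do not apply directly, and general error bounds for the exponential cone [11] contain logarithmic terms. I know of no earlier sharp modulus for several phases that holds up to the boundary.

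Two methods are borrowed. Lemma I.2.1 adapts the argument of [8], using the condition number surveyed in [12]. Theorem II.2.2 is a quantitative Sard theorem in the manner of Yomdin [13].

## ABSTRACT

For the ideal Gibbs free energy, the mole fractions of the phases present obey a square-root law in the element totals, with an explicit constant depending only on the stoichiometric matrix. When every species has positive mass, the same exponent bounds the distance from a perturbed equilibrium to the original equilibrium set. This remains true for matrix perturbations that satisfy the rank condition of [1]. Under the same mass assumption, we determine exactly where the equilibrium set is continuous in the totals. We also show that, for an open set of free energy parameters of full measure, the equilibrium is unique for all totals and Hölder continuous with exponent 1/2. For these parameters it is Lipschitz if at most one phase is a mixture. With two mixtures, 1/2 cannot be improved.

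## CONTENTS

I. The Mole Fractions (Sections I.1, I.2)

II. The Amounts (Sections II.1, II.2, II.3)

References

---

How far can a chemical equilibrium move when its data are changed slightly? Let the species $1,\dots,N$ be partitioned into phases $P_1,\dots,P_p$. Write $[j]$ for the phase of species $j$, and $\bar x_\alpha=\sum_{j\in P_\alpha}x_j$. The ideal free energy is

$$F_c(x)=\sum_j x_j\Big(c_j+\log\frac{x_j}{\bar x_{[j]}}\Big),$$

where terms with $x_j=0$ are zero. Let $A$ be a real $m\times N$ matrix of rank $m$. The *equilibria* are the minimizers of $F_c$ on

$$H(b)=\{x\in E^N\mid x\ge0,\ Ax=b\}.$$

We denote their set by $M(b,c)$, or by $M(A,b,c)$ when $A$ varies.

There are two obstacles. The chemical potentials become infinite as a species disappears. Also, $F_c$ is linear in the size of each phase, so it exerts no direct control over these sizes.

In Part I we remove the first obstacle by replacing the difference of two potentials with a bounded vector. This gives, for all $x\in M(b,c)$ and $x'\in M(b',c)$,

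$$\sum_\alpha(\bar x_\alpha+\bar x'_\alpha)\sum_{j\in P_\alpha}\Big(\sqrt{x_j/\bar x_\alpha}-\sqrt{x'_j/\bar x'_\alpha}\Big)^2\le 2m\kappa\,\|b-b'\|_A .$$

The outer sum runs over the phases present in both equilibria. The number $\kappa$ and the norm $\|\cdot\|_A$ depend only on $A$. No uniqueness, interiority or bound on $c$ is assumed.

In Part II we assume that all species have positive mass, and we pass from mole fractions to amounts. Section II.1 treats arbitrary $b$ and $c$, and lets $A$ vary. Section II.2 shows that uniqueness for all $b$ implies a global square-root bound, and that the constant in this bound is seldom large. Section II.3 compares systems with one mixture and systems with two.

# I

# THE MOLE FRACTIONS

## Section I.1

Let $a_j$ be the columns of $A$, and let $V\subset E^N$ be its row space. Put

$$\|h\|_A=\min\{\|z\|_1\mid Az=h\}.$$

Let $\kappa\ge1$ be the largest absolute value of an entry of $A_B^{-1}A$, where $A_B$ ranges over the nonsingular $m\times m$ column submatrices. A nonzero vector of $V$ is *elementary* if its support is minimal.

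Call $b$ *feasible* if $H(b)$ is nonempty. In that case let $J(b)$ be the set of $j$ such that $x_j>0$ for some $x\in H(b)$. We use four standard facts.

(I.1.1) If $g\in V$, then $g\cdot z\le\|g\|_\infty\|Az\|_A$ for all $z$.

(I.1.2) If $g$ is elementary and $g_i\ne0$, then $\|g\|_\infty\le\kappa|g_i|$. Indeed, $g/g_i$ is a row of some $A_B^{-1}A$.

(I.1.3) Every $g\in V$ is a sum of at most $m$ elementary vectors, each nonzero coordinate of which has the sign of the corresponding coordinate of $g$ [14].

(I.1.4) If $b$ is feasible, some $x^\circ\in H(b)$ is positive on $J(b)$. By linear programming duality, some $w$ satisfies $a_j\cdot w=0$ on $J(b)$ and $a_j\cdot w>0$ off $J(b)$.

For $n\in E^p$ and $y\in E^N$, let $n*y$ be the vector with coordinates $n_{[j]}y_j$. Let $T_c$ be the closure of

$$\{\exp(A^T\lambda-c)\mid\lambda\in E^m\},$$

where the exponential acts coordinatewise. A *state* for $c$ is a pair $(n,y)$ such that

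$$y\in T_c,\qquad n\ge0,\qquad \bar y_\alpha\le1,\qquad n_\alpha(1-\bar y_\alpha)=0\quad\text{for all }\alpha .$$

Phase $\alpha$ is *saturated* at $y$ if $\bar y_\alpha=1$. If $x=n*y$ for a state $(n,y)$, then $\bar x_\alpha=n_\alpha$, and $y$ gives the mole fractions of every phase present.

The following is essentially the mass action law of [2].

**Proposition I.1.5.**

(a) Every $x\in M(b,c)$ equals $n*y$ for a state $(n,y)$ in which $y$ has support $J(b)$. On $J(b)$ we have $\log y_j=a_j\cdot\lambda-c_j$ for some $\lambda$.

(b) If $(n,y)$ is a state and $x=n*y$, then $x\in M(Ax,c)$.

**Proof.** Suppose $y_j=\exp(a_j\cdot\lambda-c_j)$ on a set $J$, $y_j=0$ off $J$, and $z\ge0$ is supported in $J$. The log-sum inequality gives

$$F_c(z)-\lambda\cdot Az=\sum_j z_j\log\frac{z_j}{\bar z_{[j]}y_j}\ \ge\ -\sum_\alpha\bar z_\alpha\log\bar y_\alpha. \tag{1}$$

Equality holds exactly when $z$ is proportional to $y$ on each phase.

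(a) Take $J=J(b)$. Since $x^\circ$ is positive on $J$, there is a multiplier $\lambda$ such that $x$ minimizes the left side of (1) over all $z\ge0$ supported in $J$ [15, Theorem 28.2]. Because the minimum is finite, $\bar y_\alpha\le1$ for every $\alpha$, and the minimum is zero. Hence $x=n*y$ with $n_\alpha=\bar x_\alpha$ and $n_\alpha(1-\bar y_\alpha)=0$. Finally,

$$y=\lim_{s\to\infty}\exp(A^T(\lambda-sw)-c)\in T_c .$$

(b) Let $y^k=\exp(A^T\lambda^k-c)\to y$, and put $b=Ax$. For $z\in H(b)$, (1) gives $F_c(z)-\lambda^k\cdot b\ge-o(1)$. On the other hand,

$$F_c(x)-\lambda^k\cdot b=\sum_{x_j>0}x_j\log(y_j/y_j^k)\to0 .$$

Thus $F_c(z)\ge F_c(x)$. Q.E.D.

For any two nonnegative pairs $(n,y)$ and $(n',y')$, define

$$h_\alpha^2=\sum_{j\in P_\alpha}\big(\sqrt{y'_j}-\sqrt{y_j}\big)^2,$$

$$D=\sum_\alpha\Big[(n_\alpha+n'_\alpha)h_\alpha^2+(n'_\alpha-n_\alpha)(\bar y'_\alpha-\bar y_\alpha)\Big].$$

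If both pairs are states, possibly for different $c$, then

$$D=\sum_\alpha n'_\alpha(h_\alpha^2+1-\bar y_\alpha)+\sum_\alpha n_\alpha(h_\alpha^2+1-\bar y'_\alpha), \tag{2}$$

and all terms are nonnegative. Denote the first sum in (2) by $D'$. It does not involve $n$. Two applications of the Schwarz inequality give

$$\|n'*(y'-y)\|_1\le2\sum_\alpha n'_\alpha h_\alpha\le2\sqrt{\|n'\|_1D'} . \tag{3}$$

## Section I.2

For real $t$, put $\hat t=\max(-2,\min(t,2))$. Clipping the coordinates of a vector usually takes it out of $V$. The next lemma clips as far as $V$ allows.

**Lemma I.2.1.** Let $\delta,d\in E^N$ with $\delta+d\in V$. There is a vector $u$ such that $u+d\in V$, each $u_j$ lies between $\hat\delta_j$ and $\delta_j$, and

$$\|u+d\|_\infty\le m\kappa(2+\|d\|_\infty).$$

**Proof.** The vectors $u$ with the first two properties form a compact set containing $\delta$. Choose one that minimizes $\|u+d\|_1$. Decompose $g=u+d$ by (I.1.3), and let $e$ be one of the summands.

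Suppose that $|g_j|>2+\|d\|_\infty$ throughout the support of $e$. On that support, $|u_j|>2$ and $u_j$ has the sign of $e_j$. For small $t>0$, the vector $u-te$ then has the first two properties and gives a smaller norm. This is a contradiction.

Hence $0<|e_i|\le|g_i|\le2+\|d\|_\infty$ for some $i$. Apply (I.1.2) and add over the summands. Q.E.D.

**Lemma I.2.2.** Let $y,y'>0$ and $n,n'\ge0$ be numbers, and put $\delta=\log(y'/y)$. If $u$ lies between $\hat\delta$ and $\delta$, then

$$u\,(n'y'-ny)\ge(n+n')\big(\sqrt{y'}-\sqrt y\big)^2+(n'-n)(y'-y).$$

**Proof.** The right side equals $2n'(y'-\sqrt{yy'})+2n(y-\sqrt{yy'})$. It is therefore enough that

$$2(1-e^{-\delta/2})\le u\le2(e^{\delta/2}-1).$$

This interval contains $\delta$, because $e^t\ge1+t$. Its left endpoint is less than $2$ and its right endpoint is greater than $-2$. So it also contains $\hat\delta$. Q.E.D.

We can now prove the basic inequality.

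**Theorem I.2.3.** Let $y\in T_c$, $y'\in T_{c'}$ and $n,n'\ge0$. Put $x=n*y$ and $x'=n'*y'$. Then

$$D+(c'-c)\cdot(x'-x)\le m\kappa\,(2+\|c'-c\|_\infty)\,\|Ax'-Ax\|_A .$$

**Proof.** Both sides are continuous in $y$ and $y'$. So we may assume $y=\exp(A^T\lambda-c)$ and $y'=\exp(A^T\lambda'-c')$.

Put $\delta_j=\log(y'_j/y_j)$ and $d=c'-c$. Then $\delta+d\in V$. Take $u$ from Lemma I.2.1. Summing Lemma I.2.2 over the species gives $D\le u\cdot(x'-x)$. Add $d\cdot(x'-x)$ to both sides and apply (I.1.1) to $u+d$. Q.E.D.

**Corollary I.2.4.** If $(n,y)$ and $(n',y')$ are states for the same $c$, with totals $b$ and $b'$, then

$$D\le2m\kappa\|b'-b\|_A .$$

In particular, the inequality stated in the introduction holds.

**Proof.** Theorem I.2.3, equation (2) and Proposition I.1.5. Q.E.D.

The inequality survives a convex departure from ideality.

**Corollary I.2.5.** Let $\Phi$ be a finite convex function on $E^N$ whose subgradients satisfy $\|s\|_\infty\le L$. For minimizers of $F_c+\Phi$ on $H(b)$ and $H(b')$, the inequality of the introduction holds with constant $2m\kappa(1+L)$.

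**Proof.** By the sum rule for subgradients, $x\in M(b,c+s)$ and $x'\in M(b',c+s')$ for some $s\in\partial\Phi(x)$ and $s'\in\partial\Phi(x')$. Since $(s'-s)\cdot(x'-x)\ge0$, Theorem I.2.3 applies. Q.E.D.

Two further consequences will be used in Part II.

**Corollary I.2.6.** If $(n,y)$ is a state for $c$ and $b=A(n*y)$, then

$$M(b,c)=\Big\{\nu*y\ \Big|\ \nu\ge0,\ A(\nu*y)=b,\ \sum_\alpha\nu_\alpha(1-\bar y_\alpha)=0\Big\}.$$

**Proof.** One inclusion is Proposition I.1.5(b). For the other, let $(n',y')$ represent any equilibrium. Corollary I.2.4 gives $D'=0$. So $n'*y'=n'*y$, and $n'$ vanishes on the phases not saturated at $y$. Q.E.D.

**Corollary I.2.7.** If $\delta\in V$ and $\delta_jz_j\ge0$ for all $j$, then

$$\sum_{\delta_j\ne0}|z_j|\le m\kappa\|Az\|_A .$$

**Proof.** Apply Lemma I.2.1 to a large multiple of $\delta$, with $d=0$. The resulting $u$ satisfies $2\sum_{\delta_j\neq0}|z_j|\le u\cdot z$. Now use (I.1.1). Q.E.D.

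# II

# THE AMOUNTS

Throughout Part II we assume that **every species has positive mass**. This means that some $w^0$ satisfies $a_j\cdot w^0>0$ for all $j$. Then $\|x\|_1\le C\|Ax\|$ for $x\ge0$, with one constant for all matrices near $A$. In particular, $M(b,c)$ is nonempty, compact and convex for every feasible $b$.

## Section II.1

Let $b$ be feasible, put $J=J(b)$, and let $A_J$ consist of the columns indexed by $J$. For our constraints, the rank condition of [1, Theorem II.2.2] says that the rank of $A_J$ does not increase under the perturbation. It holds automatically when only $b$ and $c$ vary. We show that it always yields a rate.

**Theorem II.1.1.** Fix $A$, a feasible $b$, and $c$. There are $C,\eta_0>0$ with the following property. Suppose that

$$\eta=\|A'-A\|+\|b'-b\|\le\eta_0,\qquad \gamma=\|c'-c\|_\infty\le\eta_0,$$

and that $\operatorname{rank}A'_J=\operatorname{rank}A_J$. Then every $x'\in M(A',b',c')$ satisfies

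$$\operatorname{dist}\big(x',M(A,b,c)\big)\le C(\sqrt\eta+\gamma).$$

**Proof.** All constants below depend only on $(A,b,c)$. Take $y$ and $\lambda$ for $(A,b,c)$ from Proposition I.1.5(a). Take a state $(n',y')$ for $x'$ from the same proposition, applied to $(A',b',c')$.

*The species outside $J$.* The vector $x'$ is bounded, so $Ax'-b=O(\eta)$. Multiplying by the vector $w$ of (I.1.4) gives

$$\sum_{j\notin J}x'_j=O(\eta). \tag{4}$$

Consequently, for every $x\in H(b)$, both $A_J(x'_J-x_J)$ and $A'_J(x'_J-x_J)$ are $O(\eta)$. By the rank condition, the nonzero singular values of $A'_J$ are bounded away from zero. So there is a vector $e(x)$, indexed by $J$, such that

$$A'_J\big(x'_J-x_J-e(x)\big)=0,\qquad e(x)=O(\eta). \tag{5}$$

*The potentials on $J$.* Let $z$ equal $x^\circ_J+e(x^\circ)$ on $J$ and $x'$ off $J$. Then $A'z=b'$. For small $\eta_0$, the coordinates of $z_J$ are bounded, and bounded below by a positive constant. Hence $y'_J>0$, and

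$$\ell=\log y'_J+c'_J$$

lies in the row space of $A'_J$. By (5) and the inequality $t\log t\ge-1$,

$$\ell\cdot z_J=\ell\cdot x'_J=\sum_{j\in J}\big(n'_{[j]}y'_j\log y'_j+c'_jx'_j\big)\ge-C .$$

Also $\ell_j\le c'_j$ for each $j$. Together these show that $\ell=O(1)$.

*The estimate for $D$.* Let $x=n*y$ be any point of $M(A,b,c)$, represented as in Corollary I.2.6. On $J$ put

$$\delta=\log y'_J-\log y_J=\ell-A_J^T\lambda-(c'-c)_J .$$

By (5), $\ell\cdot(x'_J-x_J)=\ell\cdot e(x)=O(\eta)$. Therefore

$$\delta\cdot(x'_J-x_J)\le C\eta+\gamma\|x'-x\|_1 .$$

By Lemma I.2.2 with $u=\delta_j$, the left side bounds the contribution of $J$ to $D$. A species $j\notin J$ has $y_j=0$ and contributes exactly $2x'_j$. Using (4), we obtain

$$D'\le D\le C\eta+\gamma\|x'-x\|_1 . \tag{6}$$

*The choice of $x$.* By (3), $A(n'*y)-b=O(\eta+\sqrt{D'})$. Moreover,

$$\sum_\alpha n'_\alpha(1-\bar y_\alpha)\le D'=O(\sqrt{D'}),$$

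since $D'$ is bounded. Thus $n'$ satisfies the linear system of Corollary I.2.6 up to an error $O(\eta+\sqrt{D'})$. That system is fixed and solvable. Hoffman's theorem [16] gives a solution $n$ whose distance from $n'$ is at most a constant times the error.

For the corresponding $x$, put $X=\|x'-x\|_1$. By (3) and (6),

$$X\le C(\eta+\sqrt{D'})\le C\big(\sqrt\eta+\sqrt{\gamma X}\big).$$

Hence $X\le C(\sqrt\eta+\gamma)$. Q.E.D.

The rank condition cannot be dropped.

**Theorem II.1.2.** Let $A^r\to A$, with $\operatorname{rank}A^r_J>\operatorname{rank}A_J$ for all $r$. Put $b^r=A^rx^\circ$. For some $c$, the sets $M(A^r,b^r,c)$ stay a positive distance from $M(A,b,c)$ along a subsequence.

**Proof.** The proof of [1, Theorem II.2.6] uses exactly these right-hand sides. It shows that the inner limit of the feasible sets is a proper subset of $H(b)$. This limit is convex, so it omits a vertex $v$ of $H(b)$. Along a subsequence, the feasible sets stay a positive distance from $v$.

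Let $c^0\cdot x$ have its unique minimum on $H(b)$ at $v$. Since $F_0$ is bounded on $H(b)$, the sets $M(A,b,sc^0)$ shrink to $v$ as $s\to\infty$. Take $c=sc^0$ with $s$ large. Q.E.D.

Theorem II.1.1 is one-sided: it allows the equilibrium set to collapse. For fixed $A$ and $c$, we can say exactly when a collapse occurs. Let $S(b)$ be the set of phases present in at least one point of $M(b,c)$.

**Theorem II.1.3.** For feasible $b$, the following are equivalent.

(a) $\lim M(b^r,c)=M(b,c)$ for every sequence of feasible $b^r\to b$.

(b) $S(b)\subset S(b')$ for all feasible $b'$ near $b$.

(c) The Hausdorff distance between $M(b',c)$ and $M(b,c)$ is $O(\|b'-b\|^{1/2})$ for feasible $b'$ near $b$.

**Proof.** Clearly (c) implies (a), and (a) implies (b).

Assume that (b) holds for $\|b'-b\|\le\varepsilon$, and put $\beta=\|b'-b\|$. In view of Theorem II.1.1, it suffices to approximate each $x=n*y\in M(b,c)$ by a point of $M(b',c)$, with error $O(\sqrt\beta)$ uniformly in $x$.

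Let $(n',y')$ be a state with totals $b'$. Let $\mathcal C$ be the closed convex cone of vectors $A(\nu*y')$, where $\nu\ge0$ is supported on the phases saturated at $y'$. By Corollary I.2.6, every equilibrium for a point of $\mathcal C$ has this form $\nu*y'$.

By (b), all phases of $S(b)$ are saturated at $y'$. So $\tilde x=n*y'$ is an equilibrium for $\tilde b=A\tilde x\in\mathcal C$. Corollary I.2.4 and (3), with the two states interchanged, give $\tilde x-x=O(\sqrt\beta)$. If $\tilde b=b'$, we are done.

Otherwise put $b(s)=\tilde b+s(b'-\tilde b)$. The numbers $s\ge0$ with $b(s)\in\mathcal C$ form a closed interval containing $[0,1]$. Suppose it has a right endpoint $s$ with $\|b(s)-b\|\le\varepsilon$. By (b) and convexity, some equilibrium $\nu*y'$ for $b(s)$ contains every phase of $S(b)$. Then $\nu\ge\tau n$ for some $\tau\in(0,1)$, and

$$b\Big(\frac s{1-\tau}\Big)=\frac{b(s)-\tau\tilde b}{1-\tau}\in\mathcal C .$$

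This contradicts the choice of $s$.

For small $\beta$, the interval therefore contains $s=\varepsilon/(2\|b'-\tilde b\|)\ge1$. Choose $x''\in M(b(s),c)$. The point $(1-1/s)\tilde x+x''/s$ belongs to $M(b',c)$. It differs from $\tilde x$ by $O(1/s)=O(\sqrt\beta)$. Q.E.D.

## Section II.2

The constants of Section II.1 depend on $b$. To obtain a global bound, define

$$\rho(c)=\min\Big\{\|A(\nu*y)\|_A+\sum_\alpha|\nu_\alpha|(1-\bar y_\alpha)\Big\}.$$

The minimum is over all $\nu\in E^p$ with $\|\nu\|_1=1$ and all $y\in T_c$ with every $\bar y_\alpha\le1$. These pairs form a nonempty compact set. Taking a coordinate vector for $\nu$ shows that $\rho\le1$.

The number $\rho$ measures how nearly one can change the sizes of saturated phases without changing their compositions or the totals. An azeotrope is a case in which this can be done exactly.

**Theorem II.2.1.** The equilibrium is unique for every feasible $b$ if and only if $\rho(c)>0$. The set of such $c$ is open. If $\rho=\rho(c)>0$, $x\in M(b,c)$ and $x'\in M(b',c')$, then

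$$\|x'-x\|_1\le\frac{20}{\rho}\sqrt{m\kappa R\,\|b'-b\|_A}+\frac{25R}{\rho^2}\,\|c'-c\|_\infty ,$$

where $R=\|x\|_1+\|x'\|_1$.

**Proof.** Suppose $\rho(c)=0$, and let $(\nu,y)$ attain the minimum. Then $\nu$ is supported on saturated phases and $A(\nu*y)=0$. By Proposition I.1.5(b), $\nu^+*y$ and $\nu^-*y$ are distinct equilibria with the same totals.

Next let $c^k\to c$. If $y^k\in T_{c^k}$ and $y^k\to y$, then $y\in T_c$, because coordinatewise multiplication by $e^{c^k-c}$ maps $T_{c^k}$ onto $T_c$. By compactness, $\rho$ is lower semicontinuous. Hence $\{\rho>0\}$ is open.

It remains to prove the estimate, which implies uniqueness. Put

$$X=\|x'-x\|_1,\qquad \beta=\|b'-b\|_A,\qquad \gamma=\|c'-c\|_\infty .$$

Then $\beta\le X\le R$, so the estimate is trivial if $\gamma>1$. Assume $\gamma\le1$.

Choose states for $x$ and $x'$. With $\nu=n'-n$ and $r=n'*(y'-y)$, we have $x'-x=\nu*y+r$. By (3), $\|r\|_1\le2\sqrt{RD}$. Also,

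$$\sum_\alpha|\nu_\alpha|(1-\bar y_\alpha)=\sum_\alpha n'_\alpha(1-\bar y_\alpha)\le\min(R,D)\le\sqrt{RD}.$$

The definition of $\rho$ now gives $\rho\|\nu\|_1\le\beta+3\sqrt{RD}$. Therefore

$$X\le\rho^{-1}\big(\beta+5\sqrt{RD}\big).$$

By Theorem I.2.3, $D\le3m\kappa\beta+\gamma X$. Since $\beta\le\sqrt{R\beta}$, it follows that

$$X\le10\rho^{-1}\sqrt{m\kappa R\beta}+5\rho^{-1}\sqrt{R\gamma X}.$$

The last term is at most $X/2+25R\gamma/(2\rho^2)$. Q.E.D.

We next show that $\rho$ is seldom small, wherever $c$ may lie. It is enough to shift the parameters of each phase by a common amount. For a gas phase, this is a change of its pressure. Let $\mathbf1$ be the vector of ones, and $\mathbf1_\alpha$ the indicator vector of $P_\alpha$.

**Theorem II.2.2.** There is a constant $C$, depending only on $A$ and the partition into phases, such that

$$\operatorname{vol}\{t\in[0,1]^p\mid\rho(c+t*\mathbf1)<\varepsilon\}\le C\varepsilon\log(1/\varepsilon)$$

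for every $c\in E^N$ and every $0<\varepsilon\le\frac12$.

**Proof.** We use the o-minimality of the real field with exponentiation [17], through two standard consequences [18]:

- A definable family of nonempty sets has a definable selection.
- For a definable family of functions of one variable, there is a number $k$ such that each domain, apart from finitely many points, splits into at most $k$ open intervals on which the function is $C^1$ and monotone.

We may assume $\varepsilon<1/(2p)$. If $\rho(c)<\varepsilon$, there are $\lambda$ and $\nu$ such that $y=\exp(A^T\lambda-c)$ satisfies

$$\bar y_\beta\le1\ \text{ for all }\beta,\qquad\|\nu\|_1=1,\qquad\|A(\nu*y)\|_A+\sum_\beta|\nu_\beta|(1-\bar y_\beta)<\varepsilon. \tag{7}$$

To see this, approximate a minimizing $y$ by a point of this form. Then subtract a small multiple of $w^0$ from $\lambda$ to restore the inequalities $\bar y_\beta\le1$.

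Select $\lambda$ and $\nu$ as definable functions of $(c,\varepsilon)$. Let $B_\alpha$ be the set of $c$ for which $\rho(c)<\varepsilon$ and $|\nu_\alpha|\ge1/p$. These $p$ sets cover $\{\rho<\varepsilon\}$. By Fubini's theorem, it suffices to bound the length of

$$I=\{s\in[0,1]\mid c+s\mathbf1_\alpha\in B_\alpha\}$$

uniformly in $c$ and $\alpha$.

Apart from finitely many points, $I$ consists of at most $k$ intervals on which $\lambda$ is $C^1$ and all $y_j$ and $\bar y_\beta$ are monotone. Here $k$ is independent of $c$ and $\varepsilon$. On these intervals, differentiation in $s$ gives

$$a_j\cdot\dot\lambda=\frac{\dot y_j}{y_j}+(\mathbf1_\alpha)_j,\qquad \nu_\alpha\bar y_\alpha=A(\nu*y)\cdot\dot\lambda-\sum_\beta\nu_\beta\dot{\bar y}_\beta. \tag{8}$$

By (7), $|\nu_\alpha|\bar y_\alpha\ge1/(2p)$ and $|\nu_\beta|\le\min\big(1,\varepsilon/(1-\bar y_\beta)\big)$.

At a given $s$, choose a column basis $B$ greedily, in order of decreasing $y_j$. Write $A(\nu*y)=A_Be$. By (7), $|e_i|\le\kappa\varepsilon$. Each $a_j$ is a combination of basis columns $a_i$ with $y_i\ge y_j$, and the coefficients are at most $\kappa$ in absolute value. So we also have $|e_i|\le\kappa Ny_i$.

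Substituting these bounds into (8), we obtain

$$\frac1{2p}\le m\kappa\varepsilon+\kappa\sum_j\min\Big(N,\frac\varepsilon{y_j}\Big)|\dot y_j|+\sum_\beta\min\Big(1,\frac\varepsilon{1-\bar y_\beta}\Big)|\dot{\bar y}_\beta| .$$

Integrate over $I$. On each interval, $y_j$ and $\bar y_\beta$ are monotone with values in $[0,1]$. Each term of the two sums therefore has integral at most

$$k\int_0^1\min(N,\varepsilon/t)\,dt=k\varepsilon\big(1+\log(N/\varepsilon)\big).$$

This gives the required bound on the length of $I$. Q.E.D.

**Corollary II.2.3.** For every $c$ outside a closed set of measure zero, the equilibrium is unique for all feasible $b$. For such $c$, it is Hölder continuous in $b$ with exponent $1/2$ on each bounded set of feasible totals, boundary included.

**Proof.** Theorems II.2.1 and II.2.2, and Fubini's theorem. Q.E.D.

## Section II.3

Call a phase *pure* if it has one species, and a *mixture* otherwise. A gas over pure condensates, or a solution over pure minerals, has only one mixture. For such systems the exponent improves to one.

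**Theorem II.3.1.** Suppose that every phase except possibly $P_1$ is pure, and that $\rho=\rho(c)>0$. If $x\in M(b,c)$ and $x'\in M(b',c)$, then

$$\|x'-x\|_1\le40\,m\kappa\,\rho^{-2}\,\|b'-b\|_A .$$

**Proof.** Put $\sigma=m\kappa\|b'-b\|_A$. By Theorem II.2.1, we may assume that $b$ and $b'$ are interior to the cone of feasible totals. Choose states with $y,y'>0$. By symmetry, assume $n'_1\ge n_1$.

We introduce an intermediate point $z=n''*y''\in H(b)$ with $n''_1=n'_1$. If $n'_1=0$, take $(n'',y'')=(n,y)$. Otherwise let $z$ minimize

$$\sum_{j\in P_1}z_j\Big(c_j+\log\frac{z_j}{n'_1}-1\Big)+\sum_{j\notin P_1}c_jz_j$$

on $H(b)$. Let $\lambda''$ be a multiplier, and put $y''=\exp(A^T\lambda''-c)$. The optimality conditions say that $z_j=n'_1y''_j$ on $P_1$, while $y''_j\le1$ and $z_j(1-y''_j)=0$ off $P_1$. So $z$ has the stated form, although $\bar y''_1$ need not equal $1$.

*Comparison of $z$ with $x'$.* The vector $\delta=\log y'-\log y''$ lies in $V$, and $\delta_j(x'_j-z_j)\ge0$ for every $j$. By Corollary I.2.7,

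$$\sum_{\delta_j\ne0}|x'_j-z_j|\le\sigma. \tag{9}$$

If $\delta_j=0$ and $x'_j\ne z_j$, then $j\notin P_1$ and $y'_j=1$. The part of $x'-z$ on these coordinates has an image of norm at most $2\sigma$. By the definition of $\rho$, this part has norm at most $2\sigma/\rho$. Hence

$$\|x'-z\|_1\le3\sigma/\rho .$$

This finishes the proof when $n'_1=0$. When $n'_1>0$, (9) also gives

$$n'_1|\bar y''_1-1|\le\sigma. \tag{10}$$

*Comparison of $z$ with $x$.* Put $\nu=n''-n$, so that $0\le\nu_1\le n'_1$. Apply Theorem I.2.3 to $(n,y)$ and $(n'',y'')$. Their totals agree, so $D\le0$.

Each phase $\alpha\ne1$ contributes at least $n''_\alpha(1-\bar y_\alpha)$ to $D$. The first phase contributes at least

$$n'_1h_1^2+n'_1(1-\bar y_1)+\nu_1(\bar y''_1-1).$$

With (10), this yields

$$n'_1h_1^2+\sum_\alpha n''_\alpha(1-\bar y_\alpha)\le\frac{\nu_1\sigma}{n'_1}\le\sigma. \tag{11}$$

Write $z-x=\nu*y+r$, where $r=n''*(y''-y)$. By (11), the part of $r$ off $P_1$ has norm at most $\sigma$. For the part on $P_1$ there are two cases.

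- If $\sigma\le n'_1$, then $\bar y''_1\le2$, and the norm is at most $3n'_1h_1\le3\sqrt{\nu_1\sigma}$.
- If $\sigma>n'_1$, the norm is at most $n'_1(\bar y''_1+1)\le3\sigma$.

In either case,

$$\|r\|_1\le3\sqrt{\sigma\|\nu\|_1}+4\sigma .$$

Since $A(\nu*y)=-Ar$, the definition of $\rho$ and (11) give $\rho\|\nu\|_1\le\|r\|_1+\sigma$. It follows that $\|\nu\|_1\le19\sigma/\rho^2$, and then that $\|r\|_1\le18\sigma/\rho$. Thus $\|z-x\|_1\le37\sigma/\rho^2$. Adding the two comparisons completes the proof. Q.E.D.

**Corollary II.3.2.** If there is only one phase, the equilibrium is Lipschitz in $b$, with a constant independent of $c$.

**Proof.** Let $\rho_0$ be the minimum of $\|Ay\|_A$ over $y\ge0$ with $\|y\|_1=1$. Positivity of mass gives $0<\rho_0\le1$. For every admissible $y$,

$$\|Ay\|_A+1-\bar y_1\ge\rho_0\bar y_1+1-\bar y_1\ge\rho_0 .$$

So $\rho(c)\ge\rho_0$ for all $c$. Q.E.D.

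With two mixtures, the square root is unavoidable.

**Example.** Let $P_1=\{1,2\}$ consist of a liquid solvent and a nonvolatile solute. Let $P_2=\{3,4\}$ consist of the solvent's vapor and an insoluble gas. The constraints are

$$x_1+x_3=b_1,\qquad x_2=b_2,\qquad x_4=b_3 .$$

Put $K=e^{c_1-c_3}$. On the feasible segment, $F_c$ is strictly convex unless $b_2=b_3=0$. In that case it is affine, and nonconstant when $K\ne1$ and $b_1>0$. So the equilibrium is unique for all $b$ exactly when $K\ne1$.

Let $K>1$ and $b=(1,K-1,\varepsilon)$. At $\varepsilon=0$, the liquid is at its boiling point and $x_3=0$. For $\varepsilon>0$, the mass action law $y_3=Ky_1$ reads

$$\frac{x_3}{x_3+\varepsilon}=K\,\frac{1-x_3}{K-x_3},\qquad\text{that is,}\qquad (K-1)x_3^2+K\varepsilon x_3=K\varepsilon .$$

Therefore

$$x_3\sim\sqrt{K\varepsilon/(K-1)}\qquad(\varepsilon\downarrow0).$$

The mole fraction $y_1=(1-x_3)/(K-x_3)$ also changes by an amount of order $\sqrt\varepsilon$. The case $K<1$ follows by exchanging the phases. Thus the exponent $1/2$ in Corollary I.2.4 and in Theorems II.1.1, II.1.3 and II.2.1 is attained by this system for every $c$ with $K\neq1$.

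If $K=1$, the equilibrium set at $(1,0,0)$ is a segment. At $(1,\varepsilon,0)$ it is a single point with no second phase. This is the collapse described in Theorem II.1.3.

Finally, for $K>1$, the choice $y=(1/K,0,1,0)$ and $\nu=(\frac12,-\frac12)$ shows that $\rho\le1-1/K$. So at $c=0$ the volume in Theorem II.2.2 is at least a constant times $\varepsilon$. That theorem is therefore sharp up to its logarithm. Whether the logarithm is necessary is left open.
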